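# LEARNING UNDERSPECIFIED MODELS WITH A THIRD PARAMETER

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper asks what a monopolist gains by modeling unknown demand with a polynomial of order higher than one. Valuations have an increasing hazard rate and a Lipschitz density. Prices lie in a range that contains the optimum and keeps the probability of a sale away from 0 and 1. We show that every algorithm whose prices converge to the optimum also reveals the curvature of demand there, whenever it exists, except for countably many optimal prices at each level of maximal profit. Outside these exceptions, nonzero curvature refutes every linear model. One more parameter is enough. A simple algorithm has expected loss $O(\sqrt T)$ over $T$ periods, and if the second derivative of demand is Hölder continuous, its infinite history has finite relative entropy with respect to a truncated quadratic model. The countable exceptions cannot be removed, and Hölder continuity cannot be weakened to continuity. Finally, shape-restricted least squares of any order $\ell\ge2$, run on the whole history with fading experiments, almost surely loses $O(\sqrt T\log^2T)$ and is never refuted, provided that demand meets the shape restrictions strictly and a scaled derivative of order $\ell+1$ is small.

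KEYWORDS. Learning, Underspecification, Polynomial specification, Model validation, Least squares, Absolute continuity

## 1. INTRODUCTION

This paper considers a monopolist who describes an unknown demand curve by a polynomial while searching for the optimal price. Cho and Libgober (2025) construct an $\epsilon$ dominant algorithm from a polynomial of order one. In their account, a higher order adds computational cost and nothing the monopolist needs, so he keeps the linear model in the long run. We ask whether his own data allow him to keep believing it. What is the lowest order that can survive the process of learning the optimal price?

With experiments of fixed size, as in their algorithm, the monopolist eventually sees demand on a whole interval. The question has substance when experiments fade. In the limit he charges one price, and the tangent to the demand curve at that price explains both his sales and his choice. One might expect a careful monopolist to experiment enough to learn the tangent, but too little to notice that demand bends away from it.

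We show that no algorithm can do so, apart from countably many optimal prices at each level of maximal profit. If prices converge to the optimum, the data determine the second derivative of demand there, whenever it exists. When it is not zero, a sequential test rejects linearity in finite time.

The argument stops at the second derivative. We give an algorithm with expected loss $O(\sqrt T)$ whose entire history contains only a finite amount of evidence against a quadratic model, provided that the second derivative is Hölder continuous. The simplest polynomial specification that can survive on this class therefore has exactly three coefficients. Mere continuity of the second derivative is not enough for any finite order.

We then turn to a monopolist who acts on such a model. He fits a polynomial of order $\ell\ge2$ to all past data, imposes the shape restrictions he knows, and charges the fitted optimum plus a fading experiment. His model is wrong, and he never discards the observations that bias it. Nevertheless, if demand satisfies the restrictions strictly and is close enough to a polynomial, in the sense of (2.4) below, his loss is almost surely $O(\sqrt T\log^2T)$ and his model survives. The required closeness does not depend on the horizon.

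Aghion, Bolton, Harris, and Jullien (1991) distinguish learning the best action from learning the environment. We identify how much of the second is forced by the first. Cho and Kasa (2015), Olea, Ortoleva, Pai, and Prat (2022), and Fudenberg and Lanzani (2023) study which models persist under particular rules of behavior or selection. Our negative result covers every algorithm that learns. Kaji, Kandori, and Yamamoto (2026) show that smooth Bayesian decision rules typically fail to reveal even a slope, and so fail to learn.

The closest lower bounds are the $\sqrt T$ bounds of Kleinberg and Leighton (2003), Broder and Rusmevichientong (2012), and Keskin and Zeevi (2014). They suggest that price errors cannot fall faster than $t^{-1/4}$. But they concern expected loss, in the worst case or on average over demand curves. Refutation requires a statement about a given curve and almost every path, which we obtain with only countably many exceptions per profit level. Our proof borrows a familiar device, the comparison with an environment in which all prices are equally profitable.

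The closest positive result is that of Besbes and Zeevi (2015). Under a curvature condition, they obtain expected loss $O(\sqrt T\log^2T)$ by refitting a line to the latest batch of data. Keskin and Zeevi (2014) keep all the data but assume a correct model. Baek, Farias, and Wu (2026) and Wu and Zeevi (2026) keep all the data in models that omit rivals' prices. Liu, Yin, and Wang (2023) allow specification errors that vanish at the optimum, but use an optimistic algorithm. Our least squares theorem allows a wrong functional form, the whole history, and myopic optimization together.

Section 2 describes the problem and states the results. Section 3 constructs the algorithms. Section 4 explains the arguments informally, and Section 5 concludes. The proofs are in the appendices.

## 2. DESCRIPTION

2.1. **Demand.** In period $t=1,2,\dots$, the monopolist posts a price $p_t\in P=[\underline p,\overline p]\subset(0,1]$ to $N$ buyers, whose valuations are independent draws from $F$. He observes the fraction $q_t$ who buy. Expected demand is $D=1-F$, and expected profit is $R(p)=pD(p)$. Let $w=\overline p-\underline p$, fix $\sigma\in(0,w/2)$, and put $I=[\underline p+\sigma,\overline p-\sigma]$.

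Fix $\eta>0$ and $\underline d\in(0,1/2)$. The monopolist knows only that $D$ belongs to the set $\mathcal D$ of functions on $P$ with the following properties.

- (Increasing hazard rate.) $D$ is nonincreasing and log-concave.
- (Lipschitz.) $D'$ is Lipschitz with constant $\eta$.
- (Interior.) $\underline d\le D\le1-\underline d$, and the maximizer $b^*=b^*(D)$ of $R$ lies in $I$.

The first two properties come from Cho and Libgober (2025). We add the third, so that no single observation can refute a model and experiments around the optimum are feasible. To exclude degenerate cases, we assume that $\mathcal D$ contains a line that lies strictly between the two bounds and has its optimum in the interior of $I$. Write $r(D)=R(b^*)$.

2.2. **Algorithms.** A history records prices, quantities, and the monopolist's own random draws. An algorithm is any measurable rule that selects a price from the history and a fresh random draw. Given an algorithm and a measurable $G:P\to[\underline d,1-\underline d]$, let $\mathbb P_G$ be the law of the infinite history when each buyer accepts price $p$ with probability $G(p)$. The loss over $T$ periods is $\sum_{t\le T}(r(D)-R(p_t))$.

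**Definition 2.1.** *An algorithm learns $\mathcal D$ if, for every $D\in\mathcal D$, $p_t\to b^*(D)$ almost surely under $\mathbb P_D$.*

2.3. **Specifications.** The specification of order $\ell$ is the set $\mathcal Q^\ell$ of polynomials of degree at most $\ell$, with values truncated to $[\underline d,1-\underline d]$.

**Definition 2.2.** *Fix an algorithm. Order $\ell$ survives at $D$ if $\mathbb P_D\ll\mathbb P_Q$ for some $Q\in\mathcal Q^\ell$. It is refuted at $D$ if $\mathbb P_D\perp\mathbb P_Q$ for every $Q\in\mathcal Q^\ell$.*

If a specification survives, the greatest power attainable against it tends to zero with the level of the test, even with infinite data. Moreover, the forecasts that $Q$ makes about the entire future merge with the true ones (Blackwell and Dubins (1962)).

2.4. **Main Results.** We begin with a limit on how closely prices can track the optimum.

**Proposition 2.3.** *For every algorithm and every $r>0$, there is a countable set $X_r$ such that, for all $D\in\mathcal D$ with $r(D)=r$ and $b^*(D)\notin X_r$,*

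$$\sum_{t=1}^\infty(p_t-b^*(D))^4=\infty\qquad\mathbb P_D\text{-almost surely.}\tag{2.1}$$

Call $D$ *ordinary* for the algorithm if $b^*(D)\notin X_{r(D)}$.

**Theorem 2.4.**

(1) *Suppose that an algorithm learns $\mathcal D$, and let $D\in\mathcal D$ be ordinary and twice differentiable at $b^*$. Let $x$ and $d$ be the long-run averages of price and quantity. Almost surely,*

$$D''(b^*)=\lim_{T\to\infty}\frac{2\sum_{t\le T}(p_t-x)^2\,\bigl(q_t-d\,(2-p_t/x)\bigr)}{\sum_{t\le T}(p_t-x)^4}.\tag{2.2}$$

*If $D''(b^*)\ne0$, order 1 is refuted at $D$. For each $\alpha\in(0,1)$, there is a stopping rule, not depending on $D$, that stops almost surely at every such $D$ and with probability at most $\alpha$ at every linear member of $\mathcal D$.*

(2) *There is an algorithm $\mathcal A_0$ that learns $\mathcal D$, with expected loss $O(\sqrt T)$ uniformly over $\mathcal D$, under which order 2 survives at every $D\in\mathcal D$ with a Hölder continuous second derivative. In fact, the relative entropy $\mathrm{KL}(\mathbb P_D\|\mathbb P_Q)$ is finite for some $Q\in\mathcal Q^2$.*

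(3) *For every countable $X\subset I$, there is an algorithm that learns $\mathcal D$ under which order 1 survives at every $D\in\mathcal D$ with $b^*(D)\in X$.*

(4) *For every algorithm that learns $\mathcal D$, there is a twice continuously differentiable $D\in\mathcal D$ at which every finite order is refuted.*

The first two parts identify order 2 as the simplest that can survive. The last two show that their qualifications are needed.

The next theorem concerns the least squares algorithm $\mathcal A_\ell$ of Section 3. Let $S^\ell$ be the compact set of polynomials of degree at most $\ell$ that are nonincreasing, log-concave, and between $\underline d$ and $1-\underline d$ on $P$. Say that $D$ has *margin* $\theta>0$ if, on $P$,

$$\underline d+\theta\le D\le1-\underline d-\theta,\qquad D'\le-\theta,\qquad(D')^2-DD''\ge\theta.\tag{2.3}$$

**Theorem 2.5.** *For every $\theta>0$, there is $c_0>0$, depending only on $\theta,\underline p,\underline d,\eta$, with the following property. Let $\ell\ge2$, and let $D\in\mathcal D$ be $C^{\ell+1}$ with margin $\theta$ and*

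$$m_\ell(D):=\frac{w^{\ell-1}}{(\ell-2)!}\max_P|D^{(\ell+1)}|\le c_0.\tag{2.4}$$

*Under $\mathcal A_\ell$, almost surely $|p_t-b^*|=O(t^{-1/4}\log t)$ and the loss is $O(\sqrt T\log^2T)$, with constants that may depend on the path. Moreover, $\mathbb P_D\ll\mathbb P_Q$ for some $Q\in S^\ell$.*

For $\ell=2$, condition (2.4) bounds the third derivative times the width of the price range. If $D$ has a margin and extends to an entire function, as with truncated normal valuations, Cauchy's estimates give (2.4) for all large $\ell$. One fixed order then serves forever.

## 3. CONSTRUCTION

Both algorithms keep a reference price $b_t\in I$ and experiment on the scale $\sigma_t=\sigma t^{-1/4}$.

Algorithm $\mathcal A_0$ is a one-observation version of the procedure of Kiefer and Wolfowitz (1952). Let $\omega_t$ be independent fair signs, and let $\kappa=\underline p\,\underline d$. The monopolist charges $p_t=b_t+\sigma_t\omega_t$ and takes $b_{t+1}$ to be the point of $I$ nearest to

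$$b_t+\frac{\omega_tp_tq_t}{\kappa\,t\,\sigma_t}.\tag{3.1}$$

The procedure and its rate of convergence are classical. Our interest is in what its data leave undetermined. Its expected loss in period $t$ is $O(t^{-1/2})$, so it is $\epsilon$ dominant on $\mathcal D$ for a sufficiently patient monopolist.

Algorithm $\mathcal A_\ell$ estimates a model and acts on it. Let $\epsilon_t$ be independent and uniform on $[-1,1]$. The monopolist charges $p_t=b_t+\sigma_t\epsilon_t$. Finitely many initial reference prices are arbitrary. Afterwards,

$$L_t\in\arg\min_{L\in S^\ell}\sum_{s\le t}(q_s-L(p_s))^2,\qquad b_{t+1}=\arg\max_{p\in I}\,pL_t(p),\tag{3.2}$$

with ties broken measurably. Every past observation receives the same weight.

## 4. HEURISTICS

4.1. **Why Curvature Is Revealed.** Every demand curve with maximal profit $r$ touches the hyperbola $r/p$ at its own optimal price. Near that price, the two curves differ by $O((p-b^*)^2)$. The evidence separating them is therefore at most a multiple of $\sum(p_t-b^*)^4$.

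If this sum is finite, the monopolist cannot rule out the hyperbola. His algorithm must then converge to $b^*$ with positive probability when the hyperbola is the truth. But the limit price under the hyperbola has only countably many atoms. For every other optimal price, he must collect enough evidence to reject the hyperbola, and the same evidence measures curvature.

4.2. **Why Three Coefficients Suffice.** Price errors of order $t^{-1/4}$ are attainable. The tangent line then leaves squared errors of order $t^{-1}$, which are not summable. The quadratic Taylor polynomial of a smooth curve leaves squared errors of order $t^{-3/2}$, which are.

4.3. **Why Old Data Do No Harm.** Suppose that the price errors of $\mathcal A_\ell$ fall like $t^{-\gamma}$, and split the data at distance $\Delta$ from the optimum. The nearby data bias the fitted slope by $O(\Delta^2)$, however they are arranged. This is where $\ell\ge2$ enters. The distant data are old, and must compete with experiments of total variance about $\sqrt t$. Balancing the two effects improves the exponent from $\gamma$ to $\gamma/(1-2\gamma)$. Repeating the step carries any positive exponent past $1/6$. At that point the total squared specification error is finite, and it no longer affects the rate.

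## 5. CONCLUDING REMARKS

Two coefficients describe the optimal price and quantity. For ordinary smooth demand curves, the search for that price reveals a third coefficient, and it need not reveal a fourth.

Refutation can be slow. Under $\mathcal A_0$, inequality (A.4) and Lemma A.1 bound the expected evidence against the tangent line by $O(\log T)$. A linear model may thus last a long time.

The negative result also extends to algorithms that keep making occasional large experiments. Suppose only that the average loss vanishes almost surely throughout $\mathcal D$. By (A.2), average price and quantity still converge to their optimal values. If $D$ is ordinary and $D''$ is continuous and nowhere zero, the gap between $D$ and its tangent, divided by $(p-b^*)^2$, has one sign and is bounded away from zero. The test of Section A.3 therefore still stops.

Theorem 2.5 has two limitations. Its constants are not uniform, and we have not shown that least squares converges without (2.4). Theorem 2.4 does not use that condition.

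## APPENDIX A. PROOFS OF PROPOSITION 2.3 AND THEOREM 2.4

A.1. **Preliminaries.** In this appendix, $C$ denotes constants that depend only on $\underline p,\underline d,\eta,\sigma,N$. For a positive, differentiable, log-concave $G$, define $\Gamma_G(p)=1/p+G'(p)/G(p)$. Since $P\subset(0,1]$,

$$\Gamma_G(p)-\Gamma_G(p')\ge p'-p\qquad\text{for }p\le p'.\tag{A.1}$$

For $D\in\mathcal D$, we have $\Gamma_D(b^*)=0$. Hence $|D'|\le1/\underline p+\eta$, and $\Gamma_D$ and $R'$ are Lipschitz with constants depending only on $\underline p,\underline d,\eta$. Since $R'=R\,\Gamma_D$,

$$(p-b^*)R'(p)\le-\kappa(p-b^*)^2,\qquad\tfrac\kappa2(p-b^*)^2\le r(D)-R(p)\le C(p-b^*)^2.\tag{A.2}$$

The tangent to $D$ at $b^*$ is $D(b^*)(2-p/b^*)$. As $b^*$ is interior to $P$ and $D'(b^*)<0$, the value $D(b^*)$ lies strictly between the truncation bounds.

We use the martingale strong law in the following form. If $g_t$ is bounded and known when $p_t$ is posted, then $\mathbb P_G$-almost surely on $\{\sum g_t^2=\infty\}$,

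$$\sum_{t\le T}g_t\,(q_t-G(p_t))\Big/\sum_{t\le T}g_t^2\to0.\tag{A.3}$$

The next lemma is a case of the criterion of Kabanov, Liptser, and Shiryaev (1977). We include the short proof.

**Lemma A.1.** *Let $G,H:P\to[\underline d,1-\underline d]$ be measurable, and put $Z=\sum_t(G(p_t)-H(p_t))^2$.*

(1) *$\mathrm{KL}(\mathbb P_G\|\mathbb P_H)\le C\,\mathbb E_GZ$, and likewise over any finite horizon.*

(2) *Every $\mathbb P_H$-null event contained in $\{Z<\infty\}$ is $\mathbb P_G$-null.*

(3) *If $Z=\infty$ almost surely under $\mathbb P_G$, then $\mathbb P_G\perp\mathbb P_H$.*

*Proof.* The relative entropy of one period's sales at price $p$ is at most $N(G(p)-H(p))^2/(\underline d(1-\underline d))$. The chain rule gives (1).

For (2), fix $k$. Let $\mathbb P'$ be the law under which sales in period $t$ follow $G$ if $\sum_{s\le t}(G(p_s)-H(p_s))^2\le k$, and follow $H$ otherwise. The chain rule gives $\mathrm{KL}(\mathbb P'\|\mathbb P_H)\le Ck$, so $\mathbb P'\ll\mathbb P_H$. Also, $\mathbb P'$ and $\mathbb P_G$ agree on $\{Z\le k\}$. Let $k\to\infty$.

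For (3), take $g_t=H(p_t)-G(p_t)$. On $\{Z=\infty\}$, the ratio in (A.3) tends to 0 under $\mathbb P_G$ and to 1 under $\mathbb P_H$. □

A.2. **Proof of Proposition 2.3.** Let $H_r$ be the function $r/p$, truncated to $[\underline d,1-\underline d]$. Define

$$X_r=\{x:\ \mathbb P_{H_r}(p_t\to x)>0\}.$$

The events in this definition are disjoint, so $X_r$ is countable. If $r(D)=r$, then (A.2) gives

$$|H_r(p)-D(p)|\le\frac{r-R(p)}p\le C(p-b^*)^2.$$

Let $E=\{\sum(p_t-b^*)^4<\infty\}$. On $E$, prices converge to $b^*$ and $\sum(H_r(p_t)-D(p_t))^2<\infty$. If $b^*\notin X_r$, then $\mathbb P_{H_r}(E)=0$. Lemma A.1(2) gives $\mathbb P_D(E)=0$. □

A.3. **First Part.** Since $p_t\to b^*$, (A.3) gives $x=b^*$ and $d=D(b^*)$ almost surely. Put $u_t=p_t-b^*$. Then

$$q_t-d(2-p_t/x)=(q_t-D(p_t))+\bigl(\tfrac12D''(b^*)+o(1)\bigr)u_t^2.$$

Formula (2.2) follows from (2.1) and from (A.3) with $g_t=u_t^2$.

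Suppose that $D''(b^*)\ne0$. Every $Q\in\mathcal Q^1$ differs from $D$ at $b^*$ in level, slope, or curvature. Thus $|D(p)-Q(p)|\ge c(p-b^*)^2$ near $b^*$, for some $c>0$. By (2.1) and Lemma A.1(3), order 1 is refuted.

We now construct the stopping rule. Let $\mathcal L$ be the compact set of linear members of $\mathcal D$. Each $L\in\mathcal L$ is determined by its optimal price and quantity $z_L=(x_L,d_L)$. Let $\bar z_n$ be the average of $(p_t,q_t)$ over the first $n$ periods, and put $\alpha_k=\alpha2^{-k-1}$ for $k\ge1$. We discard lines in two ways.

*By averages.* For each $L$ and $k$, some $n\ge k$ satisfies $\mathbb E_L|\bar z_n-z_L|<\alpha_k/k$, because the algorithm learns $L$. The left side is continuous in $L$, since the laws of $n$ periods under $L$ and $L'$ are within $nN\max|L-L'|$ in total variation. By compactness, a finite set $\mathcal N_k$ of dates, all at least $k$, contains a suitable $n$ for every $L$. At date $\max\mathcal N_k$, discard $L$ if $|\bar z_n-z_L|>1/k$ for all $n\in\mathcal N_k$. Under $\mathbb P_L$, this has probability at most $\alpha_k$.

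*By curvature.* Define

$$Y_t(L)=\sum_{s\le t}(p_s-x_L)^2(q_s-L(p_s)),\qquad U_t(L)=\sum_{s\le t}(p_s-x_L)^4.$$

Discard $L$ at date $t$ if, for some $k\le t$,

$$|Y_t(L)|>\frac{U_t(L)}k+\frac k8\log\frac2{\alpha_k}.$$

By Hoeffding's lemma, $\exp\bigl(\frac8k(\pm Y_t-U_t/k)\bigr)$ is a supermartingale under $\mathbb P_L$. By the maximal inequality, a given $k$ ever discards $L$ with probability at most $\alpha_k$.

Stop when every line has been discarded. Under $\mathbb P_L$, this has probability at most $2\sum\alpha_k=\alpha$.

Under $\mathbb P_D$, almost surely $\bar z_n\to(b^*,D(b^*))$, so the first method eventually discards every line except the tangent. If the tangent belongs to $\mathcal L$, then for it $U_t\to\infty$ and $|Y_t|/U_t\to|D''(b^*)|/2>0$, so the second method discards it. The sets of lines discarded by successive dates are increasing, open, and cover $\mathcal L$. By compactness, the rule stops. □

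A.4. **Second Part.** Put $u=b_t-b^*$, and let $\xi$ be the increment in (3.1). Then $|\xi|\le Ct^{-3/4}$, and its conditional mean is

$$\frac{R(b_t+\sigma_t)-R(b_t-\sigma_t)}{2\kappa t\sigma_t}=\frac{R'(b_t)+O(t^{-1/4})}{\kappa t}.$$

Expand $(u+\xi)^6$, and note that $t^{-3j/4}\le t^{-1}t^{-j/4}$ for $j\ge2$. By (A.2) and Young's inequality, the conditional expectation of $(u+\xi)^6$ is at most

$$\Bigl(1-\frac6t\Bigr)u^6+\frac Ct\sum_{j=1}^6|u|^{6-j}t^{-j/4}\le\Bigl(1-\frac3t\Bigr)u^6+Ct^{-5/2}.$$

Projection onto $I$ does not increase the distance to $b^*$. Induction on $t$ gives

$$\mathbb E_D|b_t-b^*|^6+\mathbb E_D|p_t-b^*|^6\le Ct^{-3/2}.\tag{A.4}$$

The right side is summable, so $\mathcal A_0$ learns $\mathcal D$. By (A.2), the expected loss in period $t$ is at most $Ct^{-1/2}$.

Let $D''$ be Hölder with exponent $a\in(0,1]$, and let $Q$ be the truncated quadratic Taylor polynomial at $b^*$. Then $|D(p)-Q(p)|\le M|p-b^*|^{2+a}$ for some $M$. By (A.4), Jensen's inequality, and Lemma A.1(1),

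$$\mathrm{KL}(\mathbb P_D\|\mathbb P_Q)\le CM^2\sum_tt^{-1-a/2}<\infty.\qquad\square$$

A.5. **Third Part.** The construction is in the spirit of Cover (1973), who tests whether a mean belongs to a countable set. We may assume $X\neq\emptyset$. List it as $x_1,x_2,\dots$, repeating each element infinitely often, and put $\rho_k=k^{-1/24}$.

Round $k$ begins with the $k$th period of $\mathcal A_0$, which ignores all other periods. If $|x_k-b_k|\le\rho_k$, a trial follows. In its $j$th period, the monopolist charges $p_j=x_k+s_j\omega_j$, where $s_j=\sigma\rho_kj^{-2/5}$ and the signs are fresh. Put $v_n=\sum_{j\le n}s_j^2$. The trial ends when

$$\Bigl|\sum_{j\le n}s_j\omega_jp_jq_j\Bigr|>C_1(1+v_n)^{2/3}.$$

The summands are independent, are bounded by $s_j$, and have means $s_j^2R'(x_k)+O(s_j^3)$. Also, $v_n\to\infty$ and $\sum s_j^3\le C$.

If $x_k\ne b^*$, the sum divided by $v_n$ tends to $R'(x_k)\ne0$, so the trial ends almost surely. If $x_k=b^*$, the means have bounded sum, and $\sum_js_j^2(1+v_j)^{-4/3}\le3$. By the Hájek–Rényi inequality, a sufficiently large constant $C_1$ makes the trial last forever with probability at least $1/2$.

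By (A.4), $\mathbb P_D(|b_k-b^*|>\rho_k)\le Ck^{-5/4}$. Thus, if there are infinitely many rounds, almost surely $|b_k-b^*|\le\rho_k$ for all large $k$. All prices in round $k$ lie within $2\rho_k$ of $b_k$, so prices converge to $b^*$. They also converge to $b^*$ if some trial lasts forever. Hence the algorithm learns $\mathcal D$.

If $b^*\in X$, infinitely many rounds would include infinitely many completed trials of $b^*$, which has probability zero. So some trial lasts forever, and $\sum(p_t-b^*)^4<\infty$ almost surely. The truncated tangent is within $\eta(p-b^*)^2$ of $D$. By Lemma A.1(2), order 1 survives. □

A.6. **Last Part.** Start from the interior line assumed in Section 2.1, and let $r$ be its maximal profit. Nearby lines with the same maximal profit have an interval of optimal prices. Choose one, $L$, that is still interior and whose optimal price $x$ lies outside $X_r$. Put $u_t=p_t-x$. By (2.1), there are $\delta_k\downarrow0$ with

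$$\mathbb P_L\Bigl(\sum_tu_t^4\,\mathbb I(|u_t|\ge\delta_k)\ge k^3\Bigr)\ge1-2^{-k}.$$

For small $c>0$, choose a continuous nondecreasing $\phi:[0,1]\to[0,c]$ with $\phi(0)=0$, $\phi(y)\ge c\sqrt y$, and $\phi(\delta_k/2)\ge c/k$. Define

$$\psi(u)=\int_0^{|u|}(|u|-y)\phi(y)\,dy,\qquad D(p)=L(p)+\psi(p-x).$$

For small $c$, this $D$ is a $C^2$ member of $\mathcal D$ with optimal price $x$.

Since $\psi(u)\ge u^2\phi(|u|/2)/8$, we have $\sum\psi(u_t)^2\ge c^2k/64$ with $\mathbb P_L$-probability at least $1-2^{-k}$, for every $k$. The sum is therefore infinite $\mathbb P_L$-almost surely. By Lemma A.1(2), it is infinite $\mathbb P_D$-almost surely.

As $u\to0$, we have $|u|^3=o(\psi(u))$ and $\psi(u)=o(u^2)$. For any truncated polynomial $Q$, the difference $|Q-L|(x+u)$ is either $O(|u|^3)$ or at least a positive multiple of $u^2$ near zero. In both cases, $|D-Q|(x+u)\ge\psi(u)/2$ near zero. Since $u_t\to0$, Lemma A.1(3) gives $\mathbb P_D\perp\mathbb P_Q$. □

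## APPENDIX B. PROOF OF THEOREM 2.5

B.1. **Preliminaries.** In this appendix, $C$ depends only on $\underline p,\underline d,\eta$. Constants $K$ may depend on all the primitives, on $D$ and $\ell$, and on the path, but not on $t$ or on the radius $\Delta$ used below. Write

$$m=m_\ell(D),\qquad M=\max_P|D^{(\ell+1)}|,\qquad\|g\|_t^2=\sum_{s\le t}g(p_s)^2,\qquad|g|_p=|g(p)|+|g'(p)|.$$

All polynomials have degree at most $\ell$. Prices are almost surely distinct. For $t>\ell$, let $\Pi_tg$ be the unrestricted least squares polynomial for the values $g(p_s)$, $s\le t$. Let $W_t$ be the one for the errors $q_s-D(p_s)$. An *interpolant* of $g$ is a polynomial that agrees with $g$ at $\ell+1$ distinct points of $P$.

We use two published results.

- (Jacobi's theorem; see Berman (1988).) A full-rank least squares fit with $k$ coefficients is a convex combination of the exact fits to nonsingular sets of $k$ observations. Thus $\Pi_tg$ is a convex combination of interpolants of $g$.
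- (Lai and Wei (1982), Lemma 1.) Regress bounded martingale differences on predictable regressors whose moment matrix is eventually nonsingular, with largest eigenvalue $\lambda_t\to\infty$. The explained sum of squares is almost surely $O(\log\lambda_t)$. Thus $\|W_t\|_t^2=O(\log t)$.

Let $J$ be an interpolant of $g\in C^\ell(P)$. By Rolle's theorem, $(g-J)^{(j)}$ has at least $\ell+1-j$ zeros. In particular, $|(g-J)^{(\ell)}|$ is at most the oscillation of $g^{(\ell)}$. The Lagrange remainder formula then gives

$$|(g-J)^{(j)}|\le\frac{w^{\ell-j}}{(\ell-j)!}\operatorname{osc}_Pg^{(\ell)},\qquad j=0,1,2.\tag{B.1}$$

For $g=D$, the right side is at most $m$. By Jacobi's theorem and (2.3), $\Pi_tD\in S^\ell$ if $c_0$ is small. The Taylor polynomial $Q$ of order $\ell$ at $b^*$ obeys the same bounds, so $Q\in S^\ell$ as well.

The estimate $L_t$ is a point of $S^\ell$ nearest to $\Pi_tD+W_t$ in the norm $\|\cdot\|_t$. Consequently,

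$$\|L_t-\Pi_tD\|_t\le2\|W_t\|_t\le K\sqrt{\log t}.\tag{B.2}$$

B.2. **A Bound on the Price Error.** We first find a recent reference price at which the slope is well measured.

**Lemma B.1.** *Almost surely, for every large $t$, there is $s\in(t/2,t]$ such that every polynomial $G$ satisfies*

$$|G|_{b_s}\le Kt^{-1/4}\sqrt{\log t}\,\|G\|_{s-1}.$$

*Proof.* Let $V_s$ be the moment matrix of $(1,p,\dots,p^\ell)$ after $s$ periods. For $s\ge\ell+2$, put

$$k_s=\sup\{G(p_s)^2:\|G\|_{s-1}\le1\}.$$

Then $\det V_s=(1+k_s)\det V_{s-1}$. Since $\det V_t=O(t^{\ell+1})$, we have $\sum_{s\le t}\min(1,k_s)=O(\log t)$. By Lévy's conditional Borel–Cantelli lemma, the sum of the conditional expectations has the same bound. So some $s\in(t/2,t]$ satisfies

$$\mathbb E_{s-1}\min(1,k_s)\le K\log t/t.$$

Let $\|G\|_{s-1}\le1$, and let $a$ be the Euclidean norm of the coefficients of the polynomial $\epsilon\mapsto G(b_s+\sigma_s\epsilon)$. By compactness of the unit sphere of polynomials, there is $c_\ell>0$ with

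$$\mathbb E_{s-1}\min(1,G(p_s)^2)\ge c_\ell\min(1,a^2).$$

For large $t$, it follows that $G(b_s)^2+\sigma_s^2G'(b_s)^2\le a^2\le K\log t/t$. □

Let $\operatorname{err}(g,p)$ be the supremum of $|g-J|_p$ over all interpolants $J$ of $g$.

**Lemma B.2.** *With $s$ and $t$ as in Lemma B.1, every $g\in C^1(P)$ with $|g-D|_{b_s}=0$ satisfies*

$$|b_{t+1}-b^*|\le C\operatorname{err}(g,b_s)+Kt^{-1/4}\log t\,\bigl(1+\|D-g\|_t\bigr).$$

*Proof.* For $L\in S^\ell$, we have $|\Gamma_L(p)-\Gamma_D(p)|\le C|L-D|_p$. If $b_s>b^*$, optimality gives $\Gamma_{L_{s-1}}(b_s)\ge0$, while $\Gamma_D(b_s)\le-(b_s-b^*)$ by (A.1). The case $b_s<b^*$ is symmetric. Hence

$$|b_s-b^*|\le C|L_{s-1}-D|_{b_s}.$$

Optimality of $b_{t+1}$ and (A.1) also give

$$|b_{t+1}-b_s|\le|\Gamma_{L_t}(b_s)|\le C|b_s-b^*|+C|L_t-D|_{b_s}.$$

It remains to bound $|L_n-D|_{b_s}$ for $n\in\{s-1,t\}$. Write $L_n-g=(\Pi_ng-g)+G$, where $G=L_n-\Pi_ng$. By Jacobi's theorem, the first term contributes at most $\operatorname{err}(g,b_s)$. By (B.2), and because $\Pi_n$ is an orthogonal projection,

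$$\|G\|_{s-1}\le\|G\|_n\le K\sqrt{\log t}+\|D-g\|_t.$$

Apply Lemma B.1 to $G$. □

B.3. **Convergence.** Take any $\Delta>\limsup|b_t-b^*|$. Let $g=D$ on $P\cap[b^*-\Delta,b^*+\Delta]$, and continue $g$ beyond each endpoint by the Taylor polynomial of order $\ell$ at that endpoint. Then $g\in C^\ell$ and $\operatorname{osc}g^{(\ell)}\le2M\Delta$. By (B.1), $\operatorname{err}(g,\cdot)\le4m\Delta$.

Only finitely many prices fall outside the interval, so $\|D-g\|_t$ is bounded. Lemma B.2 gives $\limsup|b_t-b^*|\le4Cm\Delta$. Choose $c_0$ with $4Cc_0<1$, and let $\Delta$ decrease to the limit superior. We conclude that $b_t\to b^*$.

B.4. **Localization.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1,1]$, and zero outside $(-2,2)$. For $0<\Delta\le1$, put

$$g(p)=Q(p)+(D(p)-Q(p))\,\chi\Bigl(\frac{p-b^*}\Delta\Bigr).$$

**Lemma B.3.** *If $|p-b^*|\le\Delta$, then $\operatorname{err}(g,p)\le K\Delta^\ell$.*

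*Proof.* Let $h(y)=\Delta^{-\ell-1}(g-Q)(b^*+\Delta y)$. This function vanishes for $|y|\ge2$, and its derivatives of orders $0,\dots,\ell$ are bounded by $K$. We claim that its divided differences satisfy

$$|h[y_0,\dots,y_j]|\le K\prod_{i=0}^j(1+|y_i|)^{-1},\qquad j\le\ell.$$

Order the nodes so that $|y_0|\le\dots\le|y_j|$. If $|y_0|\ge2$, the left side is zero. If $|y_j|\le4$, the claim follows from the mean value theorem for divided differences. Otherwise $j\ge1$ and $|y_j-y_0|\ge(1+|y_j|)/3$, and the claim follows by induction from

$$h[y_0,\dots,y_j]=\frac{h[y_1,\dots,y_j]-h[y_0,\dots,y_{j-1}]}{y_j-y_0}.$$

By Newton's formula, an interpolant of $h$ equals $\sum_jh[y_0,\dots,y_j]\prod_{i<j}(y-y_i)$. It and its derivative are therefore bounded by $K$ on $[-1,1]$, whatever the nodes. Interpolation reproduces $Q$, so rescaling proves the lemma. □

Put $v_t=|b_t-b^*|+\sigma_t$. Then $|p_t-b^*|\le v_t\le1$ and $v_t\to0$. Since $\ell\ge2$,

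$$|D(p)-g(p)|\le M|p-b^*|^3\,\mathbb I(|p-b^*|>\Delta).$$

Lemmas B.2 and B.3 give a constant $K\ge1$, now fixed, such that

$$v_{t+1}\le K\Delta^2+Kt^{-1/4}\log t\,\Bigl(1+\sum_{i\le t:\ v_i>\Delta}v_i^6\Bigr)^{1/2}\tag{B.3}$$

for all large $t$ and all $\Delta$ with $\max_{t/2<s\le t}v_s\le\Delta\le1$.

B.5. **Rate of Convergence.** We first obtain some positive exponent. Let $A=1/(4e^2K)$. Choose $t_1$ so that (B.3) holds and $v_t\le A/2$ for $t\ge t_1$. We claim that, for sufficiently small $\gamma\in(0,1/12]$,

$$v_t\le At^{-\gamma}\qquad\text{for all }t\ge t_1.\tag{B.4}$$

This holds for $t_1\le t\le2^{1/\gamma}$. Suppose that it holds up to some $t\ge2^{1/\gamma}-1$, where $\gamma$ is small enough that $t\ge2t_1$.

The choice $\Delta=eAt^{-\gamma/2}$ is admissible in (B.3), and $K\Delta^2=At^{-\gamma}/4$. If $t_1\le i\le t$ and $v_i>\Delta$, then $i<\tau:=e^{-1/\gamma}\sqrt t$. The sum in (B.3) is thus at most $t_1+2\tau^{1-6\gamma}$, and the second term of (B.3) is at most

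$$K\sqrt{1+t_1}\;t^{-1/4}\log t+2Ke^{3-1/(2\gamma)}\,t^{-3\gamma/2}\log t.$$

We have $t\ge2^{1/\gamma}-1$ and $t^{-\gamma/2}\log t\le1/\gamma$. For small $\gamma$, each of these two terms is therefore at most $At^{-\gamma}/8$, uniformly over such $t$. Hence $v_{t+1}\le At^{-\gamma}/2\le A(t+1)^{-\gamma}$, which proves (B.4).

Next we improve the exponent. Suppose that $v_t=O(t^{-\gamma})$ with $0<\gamma<1/6$. Put $\beta=1/(2-4\gamma)<1$ and $\Delta=t^{-\beta\gamma}$, which is admissible for large $t$. Only indices $i=O(t^\beta)$ enter the sum in (B.3), so the sum is $O(t^{\beta(1-6\gamma)})$. Substituting gives

$$v_t=O\bigl(t^{-\gamma/(1-2\gamma)}\log t\bigr).$$

The supremum of the valid exponents is positive by (B.4), and this improvement shows that it exceeds $1/6$. Therefore $\sum v_t^6<\infty$. A final application of (B.3), with $\Delta=t^{-1/8}$, yields $v_t=O(t^{-1/4}\log t)$.

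The bound on the loss follows from (A.2). Finally,

$$\sum_t(D(p_t)-Q(p_t))^2\le M^2\sum_tv_t^6<\infty$$

almost surely, so $\mathbb P_D\ll\mathbb P_Q$ by Lemma A.1(2). □
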